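# Perturbed Bundle Methods: Gaussian Width Bounds the Oracle Complexity of Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bundle methods minimize a regularized risk through an oracle for values and subgradients of the empirical risk. We show that, for linear predictors, the number of oracle calls is bounded by the Gaussian width $W$ of the set of predictions. The method averages the solutions of randomly perturbed bundle subproblems. Given the second moment matrix of the data, it reaches precision $\epsilon$ in $\tilde O(W/\epsilon)$ calls for Lipschitz losses and $\tilde O((W^2/\epsilon)^{1/3})$ calls for smooth losses, for every convex regularizer with compact domain. In particular, for 1-Lipschitz losses on $m$ examples, $O(\sqrt{m\log m})$ calls bring the optimization error below the empirical Gaussian complexity.

For regularizers that are strongly convex in an arbitrary norm, and bounded data, the rates are $\tilde O((\lambda\epsilon)^{-1/2})$ and $\tilde O(\lambda^{-1/3})$. There the second moment matrix can be replaced by a few random combinations of the data, with a constant depending on the norm. For $L_1$ regularization the oracle alone suffices, up to logarithms of the dimension.

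For every symmetric constraint set and data set, we give a deterministic lower bound that matches the width bound up to logarithms at some number of calls. The improvements concern oracle calls, and each iteration solves polynomially many subproblems.

**Keywords:** bundle methods, regularized risk minimization, oracle complexity, Gaussian width, Steiner point

## 1. Introduction

Consider the problem

$$\min_w\ J(w):=\lambda\Omega(w)+R(w),\tag{1}$$

where $\Omega$ is a closed convex regularizer with domain $\mathcal W\subseteq\mathbb R^d$, and $R:\mathbb R^d\to\mathbb R$ is a convex empirical risk. The solver BMRM of Teo et al. (2010) treats the two terms separately. It knows $\Omega$, and it sees $R$ through an oracle that returns $R(w)$ and a subgradient $a(w)$. Each call costs a pass over the data and, on a cluster, a round of communication.

For strongly convex $\Omega$, BMRM needs $O(1/(\lambda\epsilon))$ calls. Its authors left three related matters open. Their analysis excludes $L_1$ regularization. They expected curvature of the risk to help. They also asked experimentally how far optimization must proceed before generalization stops improving. Behind these lies one question: *how many oracle calls does a given regularizer need on a given data set, and how does this number relate to statistical complexity?*

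We study this question for risks that depend on $w$ through a vector of scores $Aw$. For scalar predictions $A=X/\sqrt m$, where the rows of $X$ are the $m$ training instances. Put $\Sigma=A^\top A$ and $\|w\|_\Sigma=\|Aw\|_2$. We assume that, for some $L>0$ and $\nu\in[0,1]$,

$$R(w')\le R(w)+\langle a(w),w'-w\rangle+L\|w'-w\|_\Sigma^{1+\nu}\qquad\text{for all }w,w'\in\mathbb R^d.\tag{2}$$

Lipschitz losses have $\nu=0$ and smooth losses have $\nu=1$. The risk need not decompose over examples.

For compact $\mathcal W$, our main result is that the error after $T$ calls is at most

$$\tilde O\!\left(\frac{L\,W^{1+\nu}}{T^{1+2\nu}}\right),\qquad W:=\mathbb E\max_{w\in\mathcal W}\langle g,Aw\rangle,\tag{3}$$

where $g$ is a standard Gaussian vector and the method is given $\Sigma$. Nothing beyond convexity is required of $\Omega$. The quantity $W/\sqrt m$ is the empirical Gaussian complexity of the predictors, so the constant in the usual generalization bounds also bounds the cost of optimization.

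The table lists some consequences. It shows worst-case numbers of calls for data of dual norm at most one, without logarithmic factors. "Standard" refers to BMRM, mirror descent, acceleration and smoothing.

| Regularizer | Loss | Standard | This paper |
|---|---|---|---|
| strongly convex, any norm | Lipschitz | $(\lambda\epsilon)^{-1}$ | $(\lambda\epsilon)^{-1/2}$ |
| | smooth | $\lambda^{-1/2}$ | $\lambda^{-1/3}$ |
| | scalar Lipschitz, smoothed | $(\lambda\epsilon)^{-1/2}$ | $(\lambda\epsilon)^{-1/3}$ |
| $L_1$ or trace norm, radius $r$ | Lipschitz | $(r/\epsilon)^2$ | $r/\epsilon$ |
| | smooth | $(r^2/\epsilon)^{1/2}$ | $(r^2/\epsilon)^{1/3}$ |
| | scalar Lipschitz, smoothed | $r/\epsilon$ | $(r/\epsilon)^{2/3}$ |

Section 2 describes the method and its rates. Section 3 explains how to sample the required averages and how to work without $\Sigma$. Section 4 discusses related research, including special cases in which these exponents were known. Section 5 gives lower bounds and Section 6 concludes. Appendix A lists losses and regularizers, Appendix B contains the longer proofs, and Appendix C treats $L_1$ regularization.

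### 1.1 Notation

We work in one of two settings.

- **(C)** $\mathcal W$ is compact. We set $\omega(\Delta):=W$. Any upper bound on the width may be used in place of $W$.
- **(S)** $\Omega$ is 1-strongly convex with respect to a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We set $G^2:=\sum_i\|A_i\|_*^2$, where the $A_i$ are the rows of $A$, and $\omega(\Delta):=G\sqrt{\Delta/(8\lambda)}$. For $A=X/\sqrt m$, $G^2$ is the mean of $\|x_i\|_*^2$.

We exclude the trivial cases $W=0$ and $G=0$. Restricting the maximum in (3) to two points shows that in (C)

$$\|w-w'\|_\Sigma\le\sqrt{2\pi}\,W\qquad(w,w'\in\mathcal W).\tag{4}$$

We write $\tau_k:=\sqrt{2\ln(2k)}$ and $N(q):=(1+q)\sqrt{\ln(2+q)}$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

## 2. Bundle Methods

### 2.1 BMRM

The *cut* at $y$ is the affine minorant $R(y)+\langle a(y),\cdot-y\rangle$ of $R$. A *model* $F$ is $\lambda\Omega$ plus the maximum of finitely many cuts. Since $F\le J$, the *gap* $J(u)-\min F$ bounds the error of any point $u$.

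BMRM adds the cut at the minimizer of $F$. Its line search variant (Teo et al., 2010, Algorithm 3), which extends a method of Franc and Sonnenburg (2008), keeps a best point $u$ and queries between $u$ and that minimizer. In both methods a cut can move the minimizer a long way while barely raising $\min F$.

### 2.2 Perturbed BMRM

We replace the minimizer with a point whose predictions can move far only when a lower bound rises.

**Definition 1 (Center)** *Fix $\eta>0$. For a model $F$, let $w_F(g)$ be a measurably chosen minimizer of $F(w)-\eta\langle g,Aw\rangle$. The center and the level of $F$ are*

$$v(F):=\mathbb E\,w_F(g),\qquad \ell(F):=\mathbb E\min_w\{F(w)-\eta\langle g,Aw\rangle\}.$$

Only the law $\mathcal N(0,\Sigma)$ of $A^\top g$ is needed here. Algorithm 1 uses the center in the line search variant, with the search reduced to a comparison of two points. It uses neither $L$ nor $\nu$, and each iteration makes two oracle calls.

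**Algorithm 1** Perturbed BMRM

```
 1: input: ε > 0, w₀ in the domain of Ω
 2: F ← model with the cut at w₀;  u ← argmin F
 3: while J(u) − min F > ε do                       (a stage)
 4:     Δ ← J(u) − min F;  η ← Δ / (8 ω(Δ))
 5:     for k = 1, 2, 4, ... do                     (a block)
 6:         v ← v(F)
 7:         repeat 10k times                        (an iteration)
 8:             y ← u + (v − u)/k;  add the cut at y to F
 9:             v ← v(F)
10:             x ← u + (v − u)/k;  if J(x) < J(u) then u ← x
11:             if J(u) − min F ≤ Δ/2 then end the stage
12: return u
```

### 2.3 The Perturbed Subproblem

For cuts $\langle a_i,\cdot\rangle+b_i$, the dual of the perturbed subproblem maximizes

$$\textstyle\sum_i\alpha_ib_i-\lambda\Omega^*\big(\lambda^{-1}(\eta A^\top g-\sum_i\alpha_ia_i)\big)$$

over the simplex. This is the dual used by BMRM with a shifted argument, so the same solvers apply.

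The next two lemmas hold in both settings, with $\omega=\omega(\Delta)$ and $\eta=\Delta/(8\omega)$. The first bounds the cost of perturbing.

**Lemma 2** *Every model satisfies*

$$\min F-\Delta/8\le\ell(F)\le\min F,\qquad F(v(F))\le\mathbb EF(w_F(g))\le\min F+\Delta/8.$$

**Proof** Evaluating at a minimizer of $F$ gives $\ell(F)\le\min F$. With $b:=\eta\,\mathbb E\langle g,Aw_F(g)\rangle$ we have $\min F\le\mathbb EF(w_F(g))=\ell(F)+b$. By Jensen's inequality it remains to show that $b\le\Delta/8$.

In (C), $b\le\eta W=\Delta/8$. In (S), strong convexity makes $w_F$ Lipschitz in the coordinate $g_i$, with constant $\eta\|A_i\|_*/\lambda$. Gaussian integration by parts gives

$$b=\eta\sum_i\mathbb E\langle A_i,\partial_iw_F\rangle\le\eta^2G^2/\lambda=\Delta/8.\qquad\blacksquare$$

The second lemma says that a rise of order $1/k$ in the level moves the predictions by order $1/k$, up to a logarithm. Strong convexity alone would give order $1/\sqrt k$.

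**Lemma 3** *Let $F\le F'$ be models and $k\ge1$. If $\ell(F')-\ell(F)\le\Delta/(8k)$, then*

$$\|v(F)-v(F')\|_\Sigma\le4\tau_k\,\omega/k.$$

**Proof** Let $\delta(g)\ge0$ be the perturbed minimum of $F'$ minus that of $F$. Then $\mathbb E\delta=\ell(F')-\ell(F)$, and $\nabla\delta=\eta A(w_F-w_{F'})$ almost everywhere. Choose a unit vector $e$ with $\eta\|v(F)-v(F')\|_\Sigma=\mathbb E\,\partial_e\delta$. Put $\gamma=\langle e,g\rangle$ and $\tau=\tau_k>1$, so that $\Pr(\gamma>\tau)\le1/(2k)$.

Let $\chi$ equal one on $(-\infty,\tau]$, zero on $[\tau+1,\infty)$, and be linear in between. Then $\gamma\chi(\gamma)-\chi'(\gamma)\le\tau+1\le2\tau$. Since $\delta\ge0$, integration by parts gives

$$\mathbb E[\chi(\gamma)\,\partial_e\delta]=\mathbb E[(\gamma\chi(\gamma)-\chi'(\gamma))\,\delta]\le2\tau\,\mathbb E\delta.$$

Therefore

$$\|v(F)-v(F')\|_\Sigma\le\frac{2\tau}{\eta}\,\mathbb E\delta+\mathbb E\big[\mathbf 1_{\gamma>\tau}\|w_F-w_{F'}\|_\Sigma\big].\tag{5}$$

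The first term is at most $2\tau\omega/k$. In (C) the second is at most $2\omega/k$ by (4). In (S) we have $\|\cdot\|_\Sigma\le G\|\cdot\|$, and strong convexity together with $F\le F'$ gives

$$\tfrac\lambda2\|w_F(g)-w_{F'}(g)\|^2\le\delta(g).\tag{6}$$

By Cauchy–Schwarz the second term is then at most $G\sqrt{\mathbb E\delta/(\lambda k)}\le\omega/k$. ∎

### 2.4 Convergence Analysis

The argument rests on a dichotomy. Either an iteration raises the level, or the center barely moves. In the second case $x$ is close to $y$, the new cut is accurate at $x$, and $J(u)$ falls. The proofs are in Appendix B.1.

**Theorem 4** *Assume (2), and either (C) or (S). A stage of Algorithm 1 with initial gap $\Delta$ makes $O(N(q))$ oracle calls, where*

$$q=\big(L\,\omega(\Delta)^{1+\nu}/\Delta\big)^{1/(1+2\nu)}.$$

**Theorem 5** *Under the same assumptions, Algorithm 1 returns $u$ with $J(u)-\min J\le\epsilon$. In (C) the number of oracle calls is*

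$$O\Big(N\big((LW^{1+\nu}/\epsilon)^{1/(1+2\nu)}\big)\Big).$$

*In (S), let $\Delta_0$ be the initial gap and $S=1+\ln(1+\Delta_0/\epsilon)$. The number of calls is*

$$O\big(S+N(LG/\sqrt{\lambda\epsilon})\big)\ \text{ if }\nu=0,\qquad O\big(S\cdot N((LG^2/\lambda)^{1/3})\big)\ \text{ if }\nu=1.$$

The bounds in (S) contain no dimension and no constant depending on the norm.

For the statistical interpretation, let $A=X/\sqrt m$ and define

$$\mathcal G_m:=\mathbb E\max_{w\in\mathcal W}\frac1m\sum_{i=1}^mg_i\langle x_i,w\rangle=\frac W{\sqrt m}.$$

Up to a constant, this is the estimation term in the generalization bounds of Bartlett and Mendelson (2002).

**Corollary 6** *Assume (C) and that $\Sigma$ is given. Let $R$ be 1-Lipschitz with respect to $\|\cdot\|_\Sigma$.*

1. *Error $\mathcal G_m$ is reached in $O(N(m^{1/2}))$ calls.*
2. *If $R$ is an average of scalar 1-Lipschitz losses, error $\mathcal G_m$ is reached in $O(N(m^{1/3}))$ calls to the smoothed risk of Appendix A.*
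3. *Suppose that $J(w)-J(w^*)\ge\frac\mu2\|w-w^*\|_\Sigma^2$ for a minimizer $w^*$ and a known $\mu>0$. Let $W(r)$ be the width of $\{w\in\mathcal W:\|w-w^*\|_\Sigma\le r\}$, and let $r_m>0$ satisfy $W(r_m)/\sqrt m\le\mu r_m^2$. Then any known error bound $\Delta\ge\mu r_m^2/2$ can be halved in $O(N(m^{1/2}))$ calls.*

**Proof** For part 1, apply Theorem 5 with $\nu=0$, $L=2$ and $\epsilon=\mathcal G_m$. For part 2, take $\nu=1$, $L=1/(2\mathcal G_m)$ and $\epsilon=\mathcal G_m/2$.

For part 3, let $u$ have error at most $\Delta$. Restrict $\Omega$ to $\|w-u\|_\Sigma\le r$, where $r=\sqrt{2\Delta/\mu}\ge r_m$. The new domain contains $w^*$ and has width at most $W(2r)$. By convexity $W(r)/r$ is nonincreasing, so $W(2r)\le2\mu\sqrt m\,r^2=4\sqrt m\,\Delta$. Apply Theorem 5 with $\epsilon=\Delta/2$. ∎

These counts depend on $m$ alone. In part 3, $r_m$ is the critical radius of localized generalization bounds (Bartlett et al., 2005). Curvature of the risk thus lets the method reach the smaller, localized error at the same cost per halving.

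## 3. Implementation Issues

### 3.1 Sampling the Center

In a block with parameter $k$, a *sampled center* is an average $\hat v$ of $250k^2$ independent copies of $w_F(g)$, redrawn until $F(\hat v)\le\min F+\Delta/4$. These subproblems can be solved in parallel and make no oracle calls. The stopping rule still uses a valid gap, so the output is always correct.

**Theorem 7** *With sampled centers, the bounds of Theorems 4 and 5 hold in expectation. A stage solves $O(N(q)^3)$ subproblems in expectation.*

### 3.2 Working Without the Second Moment Matrix

A *probe* is a vector $\xi=A^\top g$. For scalar predictions it is, up to scale, the gradient of a linear loss with random labels. It therefore costs one ordinary pass over the data.

In setting (S), draw $k$ fresh probes at the start of each block. Within that block, replace $A$ by the matrix $\hat A$ with rows $\xi_j^\top/\sqrt k$, and compute $G$ and $\eta$ from $\hat A$.

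**Theorem 8** *Assume (2) and (S), and use sampled centers. The expected number of oracle calls plus probes obeys the bounds of Theorem 5 with $G$ replaced by $M:=(\mathbb E\|A^\top g\|_*^2)^{1/2}$.*

This variant needs no constants from the user other than $\lambda$ and $\epsilon$. For the Euclidean norm, $M=G$. Theorems 7 and 8 are proved in Appendix B.2.

For $L_1$ regularization, probes are unnecessary, because a suitable covariance can be learned from the subgradients.

**Theorem 9** *Assume (2). Let $\Omega$ be a finite convex function on $\mathbb R^d$ restricted to $\{\|w\|_1\le r\}$, and let $s^2=\max_j\Sigma_{jj}$. There is a deterministic variant of Algorithm 1, with exact centers, that is given none of $A$, $\Sigma$, $s$, $L$, $\nu$ and makes no probes. It obeys the bound of Theorem 5 for (C) with $W$ replaced by $rs\ln^{3/2}(2d)$.*

Appendix C gives the method and the proof. The theorem covers $\Omega=\|\cdot\|_1$ whenever $R\ge0$, since every minimizer then has norm at most $r=R(0)/\lambda$.

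## 4. Related Research

Saha et al. (2009) showed that the $O(1/\epsilon)$ analysis of BMRM is tight. They, and Zhang et al. (2010), obtained $O(1/\sqrt\epsilon)$ rates with the smoothing technique of Nesterov (2005), which needs more from the loss than a subgradient. Theorem 5 attains that rate with subgradients and the label-free matrix $\Sigma$. With smoothing it attains $\tilde O(\epsilon^{-1/3})$. Lines 8–10 of Algorithm 1 are the usual accelerated coupling, which Lan (2015) used to make bundle-level methods optimal for all Hölder exponents.

Several special cases of our exponents are known.

- Liu et al. (2023) obtain $\tilde O(\lambda^{-1/3})$ gradient calls for quadratics with bounded Hessian trace. Their extension to other functions assumes a Lipschitz Hessian and has a different rate.
- Karmarkar et al. (2026) solve $\ell_1$–$\ell_1$ and $\ell_2$–$\ell_1$ matrix games deterministically with $\tilde O(\epsilon^{-2/3})$ matrix–vector products. They treat a maximum over examples in two geometries. Our $\epsilon^{-2/3}$ bound treats averages of losses under any convex regularizer with compact domain. We do not recover their theorems.
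- Bullins et al. (2026) determine, through sequential fat-shattering dimension, the rates for $\ell_q$-Lipschitz functions on $\ell_p$ balls. These include $\tilde O(1/T)$ for $p=1$, $q=2$. Loginov et al. (2026) study Euclidean smoothness on the $\ell_1$ ball. We claim no novelty for $\ell_p$ balls with $\Sigma=I$.

Obozov and Gasnikov (2026) combine cutting planes with acceleration and obtain tight Euclidean rates in terms of the dimension. Our bounds instead depend on the data and on an arbitrary regularizer.

The center is a Gaussian, functional form of the Steiner point. Lemma 3 adapts the movement estimate for nested convex bodies of Bubeck et al. (2020); see also Sellke (2020). The view of perturbation as smoothing of a conjugate is due to Abernethy et al. (2014). Theorem 8 uses a low-$M^*$ type estimate (Pajor and Tomczak-Jaegermann, 1986), as sketching methods do (Pilanci and Wainwright, 2016). Appendix C combines full-matrix AdaGrad (Duchi et al., 2011) with a variance correction familiar from exponential weights (Steinhardt and Liang, 2014). The smoothed resisting oracle in Appendix B.3 follows Guzmán and Nemirovski (2015).

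## 5. Lower Bounds

The bounds in this section concern deterministic methods and risks of the form $R(w)=\Phi(Aw)$, where $\Phi$ is convex and need not decompose. The first shows that, for each symmetric constraint set and each data set, the constant in (3) cannot be reduced by more than logarithmic factors.

**Theorem 10** *Let $\Omega$ be the indicator of a compact convex set $\mathcal W=-\mathcal W$, and let $n=\dim\operatorname{span}(A\mathcal W)\ge1$. There is an integer $1\le h\le n$ with the following property. For all $L$ and $\nu$, every deterministic method that knows $A$ and makes fewer than $h$ calls has error at least*

$$c\,\frac{L}{h^{1+2\nu}}\left(\frac{W}{\ln^2(1+n)}\right)^{1+\nu}$$

*on some risk satisfying (2). Here $c>0$ is an absolute constant.*

Appendix B.3 also gives, for every $h$, an instance without the logarithm. It further gives instances in (S) that need $\Omega(LG/\sqrt{\lambda\epsilon})$ calls for $\nu=0$ and $\Omega((LG^2/\lambda)^{1/3})$ calls for $\nu=1$. The exponents in Theorem 5 are therefore optimal for deterministic methods.

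The second result shows that Theorem 9 does not extend to all regularizers. Without information about the data, a method that queries inside $\mathcal W$ can be held to the rate $W/\sqrt T$.

**Theorem 11** *For every $h\ge1$ there is a symmetric polytope $\mathcal W$ with the following property. Take any deterministic method that is not given $A$, queries only points of $\mathcal W$, and makes fewer than $h$ calls. For some $A$ with $0<W\le3\sqrt h$ and some $R$ that is 1-Lipschitz with respect to $\|\cdot\|_\Sigma$, its error in minimizing $R$ over $\mathcal W$ is at least $1/2$.*

## 6. Discussion and Conclusion

Averaging perturbed subproblems preserves the separation between loss and regularizer, as well as the stopping rule of BMRM. It removes the need for strong convexity and ties the number of oracle calls to the Gaussian complexity of the predictors. For bounded data and strongly convex regularizers, the worst-case count falls, up to logarithms, to the square root of BMRM's bound for Lipschitz losses and to its cube root for smooth losses.

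There are three limitations. The results count oracle calls, and the extra subproblems may outweigh the saving when a pass over the data is cheap; we report no experiments. The lower bounds are for deterministic methods and allow non-decomposable losses. Finally, Theorem 10 is attained at one budget $h$ for each instance, so (3) need not be sharp at every precision. Theorems 9 and 11 leave open exactly which regularizers admit (3) with no information beyond the oracle.

## Appendix A. Loss Functions and Regularizers

A risk that is $K$-Lipschitz with respect to $\|\cdot\|_\Sigma$ satisfies (2) with $\nu=0$ and $L=2K$. Cauchy–Schwarz gives the following constants for $A=X/\sqrt m$.

- Averages of scalar 1-Lipschitz losses, such as the hinge, quantile and $\epsilon$-insensitive losses, have $K=1$.
- The pairwise hinge bound on the ROC loss, with class sizes $m_\pm$, has $K=(m/m_++m/m_-)^{1/2}$.
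- Multivariate scores $\max_{y'\in\{\pm1\}^m}\{\frac1m(y'-y)^\top Xw+\mathrm{cost}(y,y')\}$, including the $F_\beta$ bound, have $K=2$.

The multiclass hinge loss has $K=\sqrt2$ when $A$ has one row $(e_y\otimes x_i)/\sqrt m$ for each instance and class.

An average of scalar losses with $\beta$-Lipschitz derivative satisfies (2) with $\nu=1$ and $L=\beta/2$. This covers the logistic, squared, squared hinge and Huber losses. A scalar 1-Lipschitz loss $l$ can be *smoothed* by replacing it with $\min_{f'}\{l(f')+(f-f')^2/(2\epsilon)\}$. This lowers it by at most $\epsilon/2$ and gives $L=1/(2\epsilon)$.

The $L_1$ ball of radius $r$ has $W\le r\max_i\|x_i\|_\infty\sqrt{2\ln(2d)}$. The trace norm ball of radius $r$ in $\mathbb R^{d_1\times d_2}$ has $W\le r\max_i\|x_i\|_{\rm op}\sqrt{2\ln(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1).

## Appendix B. Proofs

### B.1 Proof of Theorems 4 and 5

Consider an iteration that does not end its stage. Let $u$ be the best point at its start, let $v$ and $v'$ be the old and new centers, and let $F$ be the new model. Then $J(u)-\min F>\Delta/2$. Suppose that $F(v')\le\min F+\Delta/4$.

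The function $\lambda\Omega$ plus the cut at $y$ is convex and lies below $F\le J$. With $D:=R(x)-R(y)-\langle a(y),x-y\rangle$, it follows that

$$J(x)\le\Big(1-\frac1k\Big)J(u)+\frac1kF(v')+D\le J(u)-\frac\Delta{4k}+D.\tag{7}$$

**Lemma 12** *Suppose that every center $v$ used in a block satisfies $F(v)\le\min F+\Delta/4$ for its model $F$, and that*

$$L(\rho/k)^{1+\nu}\le\Delta/(8k).\tag{8}$$

*Call an iteration good if it raises $\ell(F)$ by at least $\Delta/(8k)$ or has $\|v'-v\|_\Sigma\le\rho$. A block that does not end the stage has fewer than $5k$ good iterations.*

**Proof** The quantity $E:=J(u)-\ell(F)$ never increases during the block. By Lemma 2 it starts at no more than $9\Delta/8$ and is always at least the gap.

A good iteration lowers $E$ by at least $\Delta/(8k)$. This is immediate in the first case. In the second, $x-y=(v'-v)/k$, so (2) and (8) give $D\le\Delta/(8k)$, and (7) applies. After $5k$ good iterations we would have $E\le\Delta/2$, and the stage would have ended. ∎

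Take $\rho=C\tau_k\omega/k$ for an absolute constant $C\ge1$. Then (8) reads $k^{1+2\nu}\ge8(C\tau_k)^{1+\nu}q^{1+2\nu}$. This follows from $k\ge8C\tau_kq$, and hence holds for all $k\ge k_0$, where $k_0=O(N(q))$.

**Proof [Theorem 4]** With $C=4$, every iteration is good by Lemma 3. The stage therefore ends no later than the first block with $k\ge k_0$. The block lengths form a geometric series. ∎

**Proof [Theorem 5]** The output is correct because $\min F\le\min J$. The initial gaps of the stages exceed $\epsilon$, and each is at most half the preceding one.

In (C), put $Q=(LW^{1+\nu}/\epsilon)^{1/(1+2\nu)}$. Counted backwards from the last stage, the values of $q$ are at most $Q,\,2^{-1/3}Q,\,2^{-2/3}Q,\dots$. By (2) and (4), $\Delta_0\le2\pi LW^{1+\nu}$, so there are $O(1+\ln(1+Q))$ stages. Summing Theorem 4 gives $O(N(Q))$.

In (S) there are $O(S)$ stages. For $\nu=0$ we have $q\le LG/\sqrt{\lambda\Delta}$, and these bounds again sum geometrically. For $\nu=1$ we have $q\le(LG^2/\lambda)^{1/3}$ in every stage. ∎

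### B.2 Proof of Theorems 7 and 8

**Proof [Theorem 7]** We first show that $\mathbb E\|w_F(g)-v(F)\|_\Sigma^2\le2\pi\omega^2$. In (C) this follows from (4). In (S) the Gaussian Poincaré inequality gives

$$\mathbb E\|w_F(g)-v(F)\|_\Sigma^2\le\sum_i\mathbb E\|\partial_iw_F\|_\Sigma^2\le G^2\cdot\frac{\eta^2G^2}{\lambda^2}=G^2\cdot\frac{\Delta}{8\lambda}=\omega^2.\tag{9}$$

By Lemma 2 and Markov's inequality, each draw is accepted with probability at least $1/2$. Call an accepted center *bad* if $\|\hat v-v(F)\|_\Sigma>2\omega/k$. Given the past, Chebyshev's inequality bounds the probability of this event by $\pi/250$.

Take $\rho=8\tau_k\omega/k$. By Lemma 3, an iteration is good unless one of its two centers is bad. A block uses at most $11k$ centers, and each affects at most two iterations. By Lemma 12, a block with $k\ge k_0$ can fail to end the stage only if more than $2.5k$ centers are bad. Given the past, this has probability at most $11\pi/625<1/16$.

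A block makes $O(k)$ calls and solves $O(k^3)$ subproblems in expectation. Since $k$ doubles and the failure probability is below $1/8$, both expected totals are dominated by the terms with $k=O(k_0)$. ∎

**Proof [Theorem 8]** Let $\hat\Sigma=\hat A^\top\hat A$ and $\hat G^2=\frac1k\sum_j\|\xi_j\|_*^2$. Define

$$Z:=\sup_{\|w\|\le1}\Big\{\sqrt{2/\pi}\,\|w\|_\Sigma-\frac1k\sum_j|\langle\xi_j,w\rangle|\Big\}\ge0.$$

The first term inside the supremum is the mean of the second. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$\mathbb EZ\le2\,\mathbb E\Big\|\frac1k\sum_j\xi_j\Big\|_*\le2M/\sqrt k.$$

Also $\mathbb E\hat G^2=M^2$. With probability at least $31/32$ we therefore have $\hat G\le8M$ and, for all $w$,

$$\|w\|_\Sigma\le\sqrt{\pi/2}\,\big(\|w\|_{\hat\Sigma}+128M\|w\|/\sqrt k\big).\tag{10}$$

Assume this event and put $\omega=M\sqrt{\Delta/(8\lambda)}$. Lemmas 2 and 3 do not use (2), so they apply to $\hat A$. If an iteration raises the level by at most $\Delta/(8k)$, Lemma 3 and (6) show that the exact centers satisfy

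$$\|v'-v\|_{\hat\Sigma}\le32\tau_k\omega/k,\qquad M\|v'-v\|\le\sqrt{2/k}\;\omega.$$

By (10), $\|v'-v\|_\Sigma=O(\tau_k\omega/k)$.

Since $\|\cdot\|_\Sigma\le M\|\cdot\|$, the calculation (9) bounds the variance of $w_F(g)$ in the true seminorm $\|\cdot\|_\Sigma$ by $M^2\eta^2\hat G^2/\lambda^2=\omega^2$. The proof of Theorem 7 now applies with a larger constant in $\rho$. The failure probability of a block is at most $1/32+1/16<1/8$, and its $k$ probes change the count by a constant factor. ∎

### B.3 Proof of Theorem 10

**Lemma 13** *Let $b_1,\dots,b_h$ be orthonormal vectors in score space, let $\alpha>0$, and put $e:=L\alpha^{1+\nu}/(4(2h)^\nu)$. For every deterministic method making fewer than $h$ calls, there are signs $s_j$ and a risk $R=\Phi(A\,\cdot)$ satisfying (2) such that:*

- *$R\ge-e$ at the output of the method;*
- *$R(w)\le-2e$ whenever $s_j\langle b_j,Aw\rangle\ge\alpha$ for all $j$.*

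**Proof** Pad the run so that the output is the $h$-th query. Let $f_t$ be the score vector of query $t$, and put $\zeta=\alpha/(2h)$. At step $t$, choose an unused index $j_t$ maximizing $|\langle b_j,f_t\rangle|$, and a sign with $s_{j_t}\langle b_{j_t},f_t\rangle\le0$. Define

$$\phi_t(f)=\max_{i\le t}\{-s_{j_i}\langle b_{j_i},f\rangle-(i-1)\zeta\},\qquad\bar\phi_t(f)=\min_{f'}\{\phi_t(f')+2\|f-f'\|_2^2/\zeta\}.$$

Answer query $t$ using $\frac12L\zeta^\nu\bar\phi_t$, and finally set $\Phi=\frac12L\zeta^\nu\bar\phi_h$.

At $f_t$, every later piece lies at least $\zeta$ below piece $t$. Hence $\phi_h=\phi_t$ within distance $\zeta/2$ of $f_t$. The minimum defining $\bar\phi_t(f)$ is attained within $\zeta/4$ of $f$, so $\bar\phi_h=\bar\phi_t$ near $f_t$. The answers are thus consistent with $\Phi$.

The envelope $\bar\phi_h$ is 1-Lipschitz and has a $(4/\zeta)$-Lipschitz gradient. Its linearization error at distance $z$ is at most $\min(2z,2z^2/\zeta)\le2\zeta^{-\nu}z^{1+\nu}$, which proves (2).

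Finally, $\phi_h-\zeta/8\le\bar\phi_h\le\phi_h$. So $\bar\phi_h(f_h)\ge-h\zeta=-\alpha/2$, while $\bar\phi_h\le-\alpha$ at the points named in the lemma. ∎

We use Pisier's theorem (Pisier, 1989, Chapter 2) in the following form. Let $\varphi$ be a square integrable function of a standard Gaussian vector, with values in an $n$-dimensional normed space, and let $V=\mathbb E[\varphi(g)g^\top]$. Then

$$\mathbb E\|Vg\|^2\le C\ln^2(1+n)\,\mathbb E\|\varphi(g)\|^2$$

for an absolute constant $C$.

**Proof [Theorem 10]** Work in the span of $K=A\mathcal W$, with the norm $\|\cdot\|_K$ whose unit ball is $K$. Let $\varphi(g)\in K$ maximize $\langle g,\cdot\rangle$, and define $V$ as above. Then $\operatorname{tr}V=W$.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $V$, with left singular vectors $b_j$. Since $\sum_j\sigma_j\ge W$, some $p$ has $p\sigma_p\ge W/(1+\ln n)$.

The vector $Vg$ has the law of $\sum_j\sigma_jg_jb_j$. Condition on the signs $s_j$ of the $g_j$. Jensen's inequality and Pisier's theorem give

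$$\textstyle\mathbb E\|\sum_j\sigma_js_jb_j\|_K\le\beta/2\qquad\text{for some }\beta=O(\ln(1+n)).$$

Hence $\beta^{-1}\sum_j\sigma_js_jb_j\in K$ for at least half of all sign vectors.

The restrictions of these vectors to the first $p$ coordinates fill at least half of $\{\pm1\}^p$, and they form a symmetric family. By the Sauer–Shelah lemma and symmetry, they shatter a set of $h\ge\max(1,(p-1)/2)\ge p/3$ coordinates. On this set, every sign pattern is realized by a point of $K$ with $s_j\langle b_j,\cdot\rangle\ge\alpha:=\sigma_p/\beta$.

By Lemma 13 the error is at least $e\ge L(h\alpha)^{1+\nu}/(8h^{1+2\nu})$. Since $h\alpha\ge W/(3\beta(1+\ln n))$, the theorem follows. ∎

For $A=I$ and $\mathcal W=[-\alpha,\alpha]^h$ we have $W\le h\alpha$, so Lemma 13 gives the bound without a logarithm.

For setting (S), take $\Omega=\frac12\|\cdot\|_2^2$ on $\mathbb R^h$, $A=GI/\sqrt h$ and $\lambda=eG^2/(h\alpha)^2$. The point with $Aw=\alpha s$ has $\lambda\Omega(w)=e/2$, so the error is at least $\epsilon:=e/2$. For $\nu=0$ these choices give $h=LG/\sqrt{32\lambda\epsilon}$. For $\nu=1$ they give $h=\frac12(LG^2/\lambda)^{1/3}$.

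### B.4 Proof of Theorem 11

Take a rooted tree of depth $h$ in which every internal node has $4h$ children labeled $+1$ and $4h$ children labeled $-1$. Index coordinates by internal nodes. For a leaf $z$, let $w_z$ vanish outside the ancestors of $z$. At each ancestor, let it equal the label of the child leading to $z$. Put $\mathcal W=\operatorname{conv}\{\pm w_z\}$.

Treat the output as query $h$, and let $p_1$ be the root. Write query $t$ as $w_t=\sum_zc_zw_z$ with $\sum_z|c_z|\le1$. Choose a sign $s_t$ with $s_tw_t(p_t)\le0$. Then choose a child $p_{t+1}$ of $p_t$, labeled $s_t$, below which the $|c_z|$ sum to at most $1/(4h)$. Define

$$R(w)=\max_{t\le h}\{-s_tw(p_t)-(t-1)/(2h)\}.$$

For $i>t$ we have $|w_t(p_i)|\le1/(4h)$, so piece $i$ is strictly below piece $t$ at $w_t$. Query $t$ can therefore be answered from the first $t$ pieces. The output has risk above $-1/2$, whereas the leaf $z=p_{h+1}$ has $R(w_z)=-1$.

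Let $A$ select the coordinates $p_1,\dots,p_h$. Then $R$ is 1-Lipschitz for $\|\cdot\|_\Sigma$. Every $Aw_z$ has the form $(s_1,\dots,s_{j-1},\pm1,0,\dots,0)$. By Doob's inequality,

$$W\le\mathbb E\max_j\Big|\sum_{i<j}s_ig_i\Big|+\mathbb E\|g\|_2\le3\sqrt h.\qquad\blacksquare$$

## Appendix C. $L_1$ Regularization Without Side Information

We prove Theorem 9. Write the $L_1$ ball as the image of the simplex in $\mathbb R^{2d}$ under $r[I,-I]$, and rename the dimension $d$. After replacing $L$ with $L(rs)^{1+\nu}$, we may assume that $\mathcal W$ is the simplex and that $\Sigma_{jj}\le1$. This rescaling affects only the analysis. Put $\Lambda=\ln(49d)$.

### C.1 Learning a Covariance

Fix a horizon $T$. Given vectors $z_1,z_2,\dots$, let $S_t=\sum_{i\le t}z_iz_i^\top$ and $\Gamma_0=I$, and solve the convex problem

$$\Gamma_t\in\operatorname*{argmin}_{\Gamma\succeq\Gamma_{t-1}}\Big\{\frac1T\operatorname{tr}(S_t\Gamma^{-1})+\Psi(\Gamma)\Big\},\qquad\Psi(\Gamma):=\frac1d\sum_je^{\Gamma_{jj}-1}.\tag{11}$$

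**Lemma 14** *Suppose there are at most $T$ vectors, each of the form $z_t=A^\top\theta_t$ with $\|\theta_t\|_2\le1$. Then all diagonal entries of all $\Gamma_t$ are at most $\Lambda$. Moreover, the numbers $c_t:=z_t^\top\Gamma_t^{-1}z_t$ sum to at most $9T$.*

**Proof** The matrices $H_t=\nabla\Psi(\Gamma_t)$ are diagonal and nondecreasing in $t$. Let $H$ be the last one and $\psi=\operatorname{tr}H$ the last value of $\Psi$. Put $U_t=\Gamma_t-\Gamma_{t-1}$. Optimality in (11), along positive semidefinite directions and along $-U_t$, gives

$$\Gamma_t^{-1}S_t\Gamma_t^{-1}\preceq TH_t\preceq TH,\qquad T\operatorname{tr}(H_tU_t)\le\operatorname{tr}(\Gamma_t^{-1}S_t\Gamma_t^{-1}U_t).\tag{12}$$

Let $\bar z_t=H^{1/2}z_t$ and $\bar S_t=H^{1/2}S_tH^{1/2}$. The first inequality and operator monotonicity of the square root give $\bar S_t^{1/2}\preceq\sqrt T\,H^{1/2}\Gamma_tH^{1/2}$. Hence $c_t\le\sqrt T\,\bar z_t^\top\bar S_t^{-1/2}\bar z_t$, where the inverse is taken on the range.

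Duchi et al. (2011, Lemma 10) show that $\sum_t\bar z_t^\top\bar S_t^{-1/2}\bar z_t\le2\operatorname{tr}\bar S^{1/2}$, where $\bar S$ is the last matrix. This trace is the trace norm of $H^{1/2}A^\top[\theta_1,\theta_2,\dots]$. It is at most $\|H^{1/2}A^\top\|_F\sqrt T\le\sqrt{\psi T}$. Thus

$$\textstyle\sum_tc_t\le2T\sqrt\psi.$$

Now let $\pi_t=\operatorname{tr}(S_t\Gamma_t^{-1})$, so $\pi_0=0$. Convexity of $\Gamma\mapsto\operatorname{tr}(S_{t-1}\Gamma^{-1})$ gives

$$\operatorname{tr}(\Gamma_t^{-1}S_{t-1}\Gamma_t^{-1}U_t)\le\pi_{t-1}-(\pi_t-c_t).$$

Since $U_t\preceq\Gamma_t$, we also have $z_t^\top\Gamma_t^{-1}U_t\Gamma_t^{-1}z_t\le c_t$. Convexity of $\Psi$ and the second inequality in (12) then yield

$$T\big(\Psi(\Gamma_t)-\Psi(\Gamma_{t-1})\big)\le\pi_{t-1}-\pi_t+2c_t.$$

Summing gives $\psi-1\le4\sqrt\psi$, so $\sqrt\psi\le2+\sqrt5$ and $\psi<18$. Both claims follow, since $1+\ln(18d)\le\Lambda$. ∎

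### C.2 The Method

In a block with parameters $\Delta$ and $k$, set

$$T=10k,\qquad\beta=\frac\Delta{8\Lambda},\qquad\eta=\frac\beta{\sqrt\Lambda},\qquad\sigma=\frac{80\,\tau_k\Lambda^{3/2}}k.$$

Restart (11) from $\Gamma=I$. Define the center and the level as the expected minimizer and the expected minimum of

$$F(w)+\beta\,\mathrm{KL}(w\,\|\,\mathbf 1/d)+\frac{3\beta}{2\Lambda}\sum_j\Gamma_{jj}w_j-\eta\langle\xi,w\rangle,\qquad\xi\sim\mathcal N(0,\Gamma).\tag{13}$$

After line 10 of Algorithm 1, compute $b=a(x)-a(y)$ and $B=\langle b,x-y\rangle$. If $B>\Delta/(8k)$, call the iteration an *update*. In an update, pass $z=\sigma b/(kB)$ to (11) and recompute the center with the new $\Gamma$.

Let $v$ and $v'$ be the centers used in lines 8 and 10. Since $x-y=(v'-v)/k$, every update has $\langle z,v'-v\rangle=\sigma$.

### C.3 Proof of Theorem 9

Suppose that (8) holds with $\rho=2\sigma$ and that the block does not end the stage. We derive a contradiction.

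*Lemma 14 applies.* Bound $R(y+w)$ from below by the cut at $x$ and from above by (2). This gives $\langle b,w\rangle\le B+L\|w\|_\Sigma^{1+\nu}$ for all $w$. Hence $b$ is orthogonal to $\ker A$. Taking $\|w\|_\Sigma=(B/L)^{1/(1+\nu)}$ shows that $b=A^\top\theta$ with $\|\theta\|_2\le2B(L/B)^{1/(1+\nu)}$. In an update, the corresponding vector for $z$ has norm at most

$$(2\sigma/k)(8kL/\Delta)^{1/(1+\nu)}\le1.$$

*There are many updates.* The two middle terms of (13) sum to a value in $[0,\beta\Lambda]$. Also $\eta\,\mathbb E\max_j\xi_j\le\eta\sqrt{2\Lambda\ln d}\le\beta\Lambda=\Delta/8$. As in Lemma 2, the level is within $\Delta/8$ of $\min F$, and every center has $F(v)\le\min F+\Delta/4$.

Because the stage does not end, $\min F$ rises by less than $\Delta/2$ and $J(u)$ falls by less than $\Delta/2$. The total rise of the level is therefore at most $\Delta$.

Convexity gives $D\le B$ in (7). So an iteration that is not an update lowers $J(u)$ by at least $\Delta/(8k)$. There are fewer than $4k$ such iterations, and hence more than $6k$ updates. By Lemma 14, at least $3k$ updates have $c_t\le30$.

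*Movement is paid for by the level.* Fix an update that changes $\Gamma$ to $\Gamma+U$. Let $\delta\ge0$ be the rise of the level caused by its cut, and $\delta'$ the change caused by the new covariance.

Let $w'$ minimize (13) after the cut, for a given $\xi$. The objective (13) exceeds its minimum by at least $\beta\,\mathrm{KL}(w\|w')$ at every $w$. Write the new noise as $\xi+\zeta$, with $\zeta\sim\mathcal N(0,U)$ independent of $\xi$. Minimizing this lower bound over $w$, and applying Jensen's inequality in $\zeta$, gives

$$\delta'\ge-\beta\,\mathbb E\ln\sum_jw_j'\exp\Big(\frac{\eta\zeta_j}\beta-\frac{3U_{jj}}{2\Lambda}\Big)\ge-\beta\,\mathbb E\ln\sum_jw_j'e^{-U_{jj}/\Lambda}\ge\frac\beta{2\Lambda}\sum_jv_j'U_{jj}.$$

The last step uses $0\le U_{jj}\le\Lambda$. In particular, the level never decreases during the block.

Apply the same entropy bound before the cut. Joint convexity of relative entropy gives $\mathrm{KL}(v'\|v)\le\delta/\beta$. With $e_j=|\sqrt{v_j}-\sqrt{v_j'}|$, we therefore have $\sum_je_j^2\le\delta/\beta$ and $|v_j-v_j'|\le2\sqrt{v_j'}\,e_j+e_j^2$. By Cauchy–Schwarz,

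$$\|v'-v\|_U\le\sum_j\sqrt{U_{jj}}\,|v_j-v_j'|\le\frac{2\sqrt{2\delta\delta'}+\delta}\eta\le\frac{3(\delta+\delta')}\eta.$$

The proof of (5) applies to (13) with $A$ replaced by $\Gamma^{1/2}$. The simplex has diameter at most $2\sqrt\Lambda$ in $\|\cdot\|_\Gamma$, so

$$\|v'-v\|_\Gamma\le2\tau_k\delta/\eta+\sqrt\Lambda/k.$$

Combining the two estimates,

$$\sigma=\langle z,v'-v\rangle\le\sqrt{c_t}\,\|v'-v\|_{\Gamma+U}\le\sqrt{c_t}\,\Big(\frac{5\tau_k(\delta+\delta')}\eta+\frac{\sqrt\Lambda}k\Big).$$

*Conclusion.* Sum over $3k$ updates with $c_t\le30$, and use $\Delta/\eta=8\Lambda^{3/2}$ and $\Lambda>3$:

$$240\,\tau_k\Lambda^{3/2}=3k\sigma\le\sqrt{30}\,\big(40\,\tau_k\Lambda^{3/2}+3\sqrt\Lambda\big)<225\,\tau_k\Lambda^{3/2}.$$

This is a contradiction. The stage therefore ends once (8) holds with $\rho=160\,\tau_k\Lambda^{3/2}/k$, which is Theorem 4 with $\omega=\Lambda^{3/2}$. The initial gap is at most $4L$ in the present units, so the summation in the proof of Theorem 5 completes the proof. ∎
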